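# A Universality Theorem for Finite-Domain Cuts in Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the facets of the finite-domain formulation of graph coloring can depend on the numbers chosen to represent the colors. A facet is identified by the colorings that lie on it, so its coefficients are free to change with the domain. For any number $N\ge 3$ of colors, we characterize the sets of domains on which a facet can exist. They are exactly the sets defined by finitely many polynomial equations and strict inequalities that have integer coefficients and are homogeneous in the differences of the color values. Every such set arises from a triangle-free series-parallel graph. In particular, some facets require irrational color values, and one graph can have exponentially many facial structures. Hilbert's tenth problem over the rationals reduces to asking whether a proposed facet exists for some integer domain. We also find all facets for forests, and show that they do not depend on the domain.

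## 1 Introduction

A finite-domain model of graph coloring has one variable $x_i$ for each vertex, whose value is the color of that vertex. Before such a model can be relaxed to a linear program, the colors must be turned into numbers $v_0<v_1<\cdots<v_{N-1}$. The choice has no effect on the coloring problem, but it does affect the convex hull of the solutions.

Bergman and Hooker [2] ask how polyhedral structure depends on this choice. With two values, a change of domain is an affine map, and every facet survives after its coefficients are adjusted. Their results for larger domains point the same way. For odd cycles, webs, paths and intersecting systems, they give cuts in the variables $x_i$ by formulas that cover all nonnegative domains. One might hope that every facet has such a formula, or that a few cases would suffice.

This paper shows how far that hope can be carried. We regard two facets, for two domains, as the same when they contain the same colorings. This allows any adjustment of coefficients whatever. Our results, all for three or more colors, are as follows.

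- On *forests*, every facet survives every change of domain. We introduce tree cuts, which generalize the path cuts of [2], and prove that they are precisely the facets.

- A *single cycle* can destroy this property. We exhibit a bipartite graph with ten vertices and one cycle that has a facet present exactly when $(v_2-v_0)^2=(v_1-v_0)(v_3-v_0)$.

- On *series-parallel graphs*, the dependence is universal. Take any finite system of equations and strict inequalities given by homogeneous integer polynomials in the differences $v_j-v_k$. We construct a facet that exists exactly when the domain solves the system. Conversely, every facet of every graph has an existence condition of this form. This is the main result.

The main result is sharp in the number of colors and in treewidth. There is no dependence with two colors or with treewidth one, and every possible dependence occurs with treewidth two as soon as there are three colors. The construction also applies under the convention of [2] that there are as many colors as vertices.

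Sections 2 and 3 state the problem and review related work. Section 4 treats trees. Section 5 reduces the existence of certain facets to a system of linear equations, and Section 6 shows how to do arithmetic with these equations. Section 7 proves the main result and derives its consequences.

## 2 The Problem

Let $G=(V,E)$ be a graph with $n$ vertices, and let $J=\{0,\dots,N-1\}$ be the set of colors, where $N\ge3$. A *coloring* is a map $c:V\to J$ that gives adjacent vertices different colors. A *domain* is a member of

$$\mathcal D_N=\{v\in\mathbb R^J \mid v_0<\cdots<v_{N-1}\}.$$

The finite-domain model is

$$\begin{aligned}&\text{alldiff}(x_i \mid i\in Q),&& Q\text{ a maximal clique of }G\\ &x_i\in\{v_0,\dots,v_{N-1}\},&& i\in V.\end{aligned}\tag{1}$$

Its solutions are the points $x(c)$ with $x_i(c)=v_{c(i)}$. We write $P(G,v)$ for their convex hull. We also use the 0-1 variables $y_{ij}$, equal to 1 when $c(i)=j$.

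In [2], $N=n$ and the values are nonnegative. The sign restriction is immaterial here, because translating $v$ only translates $P(G,v)$. The valid inequalities for $P(G,v)$ are the $x$-cuts of [2]. We do not study cuts that involve an objective variable.

A set $\mathcal F$ of colorings is a *facet family* for $v$ if it consists of all colorings $c$ for which $x(c)$ lies on some fixed facet of $P(G,v)$. Our problem is to determine the possible sets

$$R(G,\mathcal F)=\{v\in\mathcal D_N\mid \mathcal F\text{ is a facet family for }v\}.$$

A *difference form* is a homogeneous polynomial with integer coefficients in the differences $v_j-v_k$. A set of domains is *primary* if it can be written

$$\{v\in\mathcal D_N\mid f_1(v)=\cdots=f_p(v)=0,\ \ g_1(v)>0,\dots,g_q(v)>0\}\tag{2}$$

with difference forms $f_1,\dots,f_p,g_1,\dots,g_q$. A graph is *series-parallel* if it has no $K_4$ minor or, equivalently, has treewidth at most two.

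We say that $\mu\in\mathbb R^V$ is *constant on* $\mathcal F$ if $\mu x(c)$ is the same for all $c\in\mathcal F$. We use the standard test for facets. Suppose a valid inequality $\mu x\ge\beta$ is tight exactly on $\mathcal F$, where $\mathcal F$ is nonempty and omits some coloring. If every vector constant on $\mathcal F$ is a multiple of $\mu$, then $\mathcal F$ is a facet family. We also need a routine lifting property.

**Lemma 1** *Let $U\subseteq V$ be nonempty and let $G[U]$ have a coloring. Suppose $V\setminus U$ can be ordered so that each of its vertices has at most $N-2$ neighbors among $U$ and its predecessors. Then $\dim P(G,v)=\dim P(G[U],v)+|V\setminus U|$. A nonempty set $\mathcal F$ of colorings of $G[U]$ is a facet family for $v$ if and only if the set of all its extensions to $G$ is one.*

*Proof.* By induction we may assume $V\setminus U=\{i\}$. Every coloring of $G[U]$ has at least two extensions, so a vector constant on the extensions of a nonempty family has $\mu_i=0$. Passing to extensions therefore raises the affine dimension of any nonempty family by exactly one. An inequality with $\mu_i=0$ is valid for $G$ and tight exactly on the extensions of $\mathcal F$ if and only if it is valid for $G[U]$ and tight exactly on $\mathcal F$. $\square$

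## 3 Previous Work

The convex hull of one all-different constraint is described in [6, 16], and systems of two constraints are studied in [1]. Magos, Mourtos and Appa [11] show that the inequalities of the individual constraints suffice for systems with the inclusion property. Di Summa [5] gives a short proof. Forests need not have this property, as a path on four vertices shows.

Further facets are known for combs [8, 11], for odd holes and webs [10], and for the structures studied by Bergman and Hooker [2, 3]. To our knowledge, neither a complete description for forests nor a facet whose existence depends on the domain has been given for model (1).

Linear optimization over the colorings of a tree is a weighted form of the chromatic sum and optimal cost coloring problems [7, 9]. We use the familiar dynamic program for these problems, which records the best and second best color at each vertex. Our construction also uses the odd cycle inequalities of set packing [14].

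The model for our main result is Mnëv's universality theorem [12], together with Richter-Gebert's version for 4-polytopes [15]. The term "primary" and the strategy of encoding arithmetic by gadgets come from that literature. Those theorems let the vertices of a polytope move freely and obtain a prescribed set up to stable equivalence. Here the only parameters are the color values, and the prescribed set is obtained exactly.

## 4 Trees

A *labeled tree* in $G$ is a subtree $T$, possibly a single vertex, with a label $\ell(e)\in J$ on each edge, and a sign and a color $m_i\in J$ at each vertex. The labels of the edges of $T$ at $i$ must be distinct. They must be exactly the colors below $m_i$ if $i$ is positive, and exactly the colors above $m_i$ if $i$ is negative.

### 4.1 Valid Inequalities

Choose numbers $\pi_e>0$, and nonzero numbers $a_i$ with the signs of the vertices, so that

$$\pi_e=a_i\,(v_{m_i}-v_{\ell(e)})\quad\text{for each edge $e$ of $T$ and each end $i$ of $e$.}\tag{3}$$

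Because $T$ is a tree, such numbers exist and are unique up to a positive factor. The *tree cut* is

$$\sum_{i\in T}a_ix_i\ \ge\ \sum_{i\in T}a_iv_{m_i}-\sum_{e\in E(T)}\pi_e.\tag{4}$$

For $r\in T$, let $c^r$ give $r$ the color $m_r$, and give every other vertex of $T$ the label of the first edge on its path to $r$.

**Lemma 2** *Inequality (4) is valid for (1). Each $c^r$ is a coloring of $T$, and a coloring of $G$ satisfies (4) at equality if and only if its restriction to $T$ is some $c^r$. Every vector in $\mathbb R^T$ that is constant on $\{c^r\mid r\in T\}$ is a multiple of $a$.*

*Proof.* Put

$$s_i(j)=a_i(v_j-v_{m_i})+\sum_{e\ni i,\ \ell(e)=j}\pi_e.$$

This is zero if $j$ is $m_i$ or a label at $i$, and is positive otherwise. For any coloring $c$, the slack in (4) equals

$$\sum_{i\in T}s_i(c(i))+\sum_{e=ik\in E(T)}\pi_e\,(1-y_{i\ell(e)}-y_{k\ell(e)}).\tag{5}$$

All terms are nonnegative, which proves validity.

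Say that a vertex *covers* an incident edge if its color is the label of that edge. The slack is zero exactly when every edge is covered and every vertex $i$ that covers no edge has color $m_i$. A vertex covers at most one edge, and an edge is covered at most once. So exactly one vertex $r$ covers no edge, and working outward from $r$ shows that $c=c^r$ on $T$.

Conversely, under $c^r$ the end of an edge farther from $r$ has the label of that edge as its color, and the nearer end does not. So $c^r$ is a coloring with zero slack.

Finally, if $e=rr'$ is an edge, then $c^r$ and $c^{r'}$ differ only at $r$ and $r'$. A vector $\mu$ constant on both satisfies $\mu_r(v_{m_r}-v_{\ell(e)})=\mu_{r'}(v_{m_{r'}}-v_{\ell(e)})$. By (3), $\mu$ is a multiple of $a$. $\square$

Expression (5) also shows that tree cuts, like the path $x$-cuts of [2], are implied by the assignment and edge constraints of the 0-1 model. Their role is to describe the hull in the $x$-space.

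### 4.2 Facet-Defining Inequalities

**Theorem 3** *If $G$ is a forest and $N\ge 3$, then $P(G,v)$ is full-dimensional, and its facet-defining inequalities are exactly the tree cuts.*

*Proof.* The vertices outside any subtree can be ordered so that each has at most one earlier neighbor. Lemma 1, with $U$ a single vertex, gives full dimension for every forest. Lemma 2 then shows that (4) defines a facet of $P(T,v)$, and Lemma 1 lifts it to $G$.

Now let $ax\ge\beta$ define a facet. A *certificate* for it consists of labels $\ell(e)\in J$, numbers $\pi_e\ge0$ for $e\in E$, and numbers $\theta_i$ for $i\in V$, such that $\beta=\sum_i\theta_i-\sum_e\pi_e$ and

$$a_iv_j+\sum_{e\ni i,\ \ell(e)=j}\pi_e\ \ge\ \theta_i,\qquad i\in V,\ j\in J.\tag{6}$$

Any inequality with a certificate is valid, as one sees by summing (6) over the pairs $(i,c(i))$.

We first show that a certificate exists. Root each component and work upward from the leaves. At vertex $i$, let $\phi_i(j)$ be $a_iv_j$ plus the sum of $\pi_e$ over the edges with label $j$ that join $i$ to its children. If $i$ is a root, put $\theta_i=\min_j\phi_i(j)$. Otherwise let $e$ be the edge to its parent, let $\ell(e)$ minimize $\phi_i$, and put

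$$\theta_i=\min_{j\ne\ell(e)}\phi_i(j),\qquad \pi_e=\theta_i-\phi_i(\ell(e)).$$

Then (6) holds.

Now color downward. A root takes a minimizer of $\phi_i$. Any other vertex takes the label of its parent edge, unless the parent has that color, in which case it takes another color with $\phi_i(j)=\theta_i$. In this coloring every edge is covered once, and (6) is tight at each $(i,c(i))$. Hence $\sum_i\theta_i-\sum_e\pi_e$ is the minimum of $ax$, which is $\beta$.

Choose a certificate with as few positive $\pi_e$ as possible. With its labels fixed, the triples $(a,\theta,\pi)$ that satisfy (6) and $\pi\ge0$ form a pointed cone. Write our triple as a sum of vectors on extreme rays. Each summand certifies a valid inequality that is tight on our facet, and so is a nonnegative multiple of $ax\ge\beta$. One of the multiples is positive, and no summand has a positive $\pi_e$ where ours is zero. We may therefore assume that our triple lies on an extreme ray.

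Consider the forest on $V$ whose edges have $\pi_e>0$. The restriction of the triple to any one component, extended by zeros, lies in the cone. So the triple vanishes outside one component $T$. Let $T$ have $t$ vertices, with degrees $d_i$. There are $3t-1$ variables on $T$. By extremality, the tight inequalities (6) at vertices of $T$ have rank $3t-2$ in these variables.

Fix $i\in T$, and call a color *unlabeled* if it labels no edge of $T$ at $i$. If at most one unlabeled color is tight, the tight inequalities at $i$ have rank at most $d_i+1$. If two are tight, then $a_i=\theta_i=0$, no label is tight, and the rank is 2. In the second case $d_i\ge1$, because $a\ne0$. Thus the rank is at most $d_i+1$ in both cases. Since $\sum_i(d_i+1)=3t-2$, equality holds at every vertex.

The second case would then require $i$ to be a leaf of $T$, with edge $e=ik$. Lowering both $\theta_k$ and $\pi_e$ by $\pi_e$ would give a certificate with fewer positive multipliers. So that case does not occur.

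It follows that the labels at each $i$ are distinct and tight, and exactly one other color $m_i$ is tight. This gives $\theta_i=a_iv_{m_i}$ and equations (3). It also gives $a_i\ne0$, and $a_i(v_j-v_{m_i})>0$ for all remaining colors $j$. The labels at $i$ are therefore exactly the colors below $m_i$ if $a_i>0$, and exactly those above $m_i$ if $a_i<0$. So $ax\ge\beta$ is a tree cut. $\square$

The colorings $c^r$ do not involve $v$. Lemma 2 and Theorem 3 therefore imply

**Corollary 4** *A forest has the same facet families for all domains in $\mathcal D_N$.*

Suppose, for example, that $G$ is a path and $N\ge4$. Adjacent vertices of a labeled tree must then have the same sign. A positive labeled tree with $q\ge1$ edges has labels $0,1,0,\dots,0$, so $q$ is odd and (4) becomes

$$(v_2-v_0)(x_0+x_q)+(v_1-v_0)\sum_{i=1}^{q-1}x_i\ \ge\ \Big(v_2-v_0+\frac{q-1}{2}(v_1-v_0)\Big)(v_0+v_1).$$

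This is the path cut of [2]. These cuts, their mirror images for the largest values, and the bounds $v_0\le x_i\le v_{N-1}$ describe the hull completely.

## 5 Capped Systems

We next attach trees to a graph $H$ in order to convert inequalities in the $y_{ij}$ into facets in the $x_i$.

Define rooted trees $B_0,B_1,\dots$ recursively. The root of $B_j$ is joined, for each $k<j$, by an edge labeled $k$ to the root of a copy of $B_k$. A *cap* on the pair $(i,j)$, where $j\le N-2$, is a new copy of $B_j$ whose root is joined to vertex $i$ by an edge labeled $j$. A cap vertex $w$ of degree $m_w$ then meets the labels $0,\dots,m_w-1$, and $m_w\le j+1$.

Set $\pi_e=1$ on the attaching edge, and solve (3) at the vertices of the cap. Call the resulting positive coefficients $b_w$. Put

$$\beta_j=\sum_w b_wv_{m_w}-\sum_e\pi_e,\qquad \kappa_{ij}=\sum_w b_wx_w-y_{ij}-\beta_j,$$

where the sums run over the cap and include the attaching edge.

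**Lemma 5** *Every coloring has $\kappa_{ij}\ge0$. The colorings of the cap with $\kappa_{ij}=0$ use only colors $0,\dots,j+1$ and do not depend on $v$ or $N$. If $c(i)\ne j$, there is exactly one of them, and the cap also has a coloring with $\kappa_{ij}>0$. If $c(i)=j$, there is at least one, and every vector on the cap that is constant on them is a multiple of $b$.*

*Proof.* The quantity $\kappa_{ij}$ equals (5), summed over the cap vertices and over all cap edges including the attaching one. So it is nonnegative.

If $c(i)\ne j$, equality requires the cap vertices to cover all of these edges. Each cap vertex must then take the label of its edge toward $i$, and this is a coloring. Since $N\ge3$, it is not the only coloring of the cap.

If $c(i)=j$, vertex $i$ covers the attaching edge. As in Lemma 2, equality then holds exactly for the colorings $c^r$ with $r$ in the cap. None of these gives the root color $j$. Comparing $c^r$ and $c^{r'}$ for adjacent $r,r'$ proves the last claim. $\square$

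### 5.1 Valid Inequalities

A *capped system* consists of a graph $H$ and the following data.

- Each vertex $i$ has a *level* $m_i\in\{1,\dots,N-1\}$. The pairs $(i,j)$ with $j<m_i$ are called *ports*.
- Certain sets $C$ of ports are *cells*. Each has a number $r_C$ such that $y(C)=\sum_{(i,j)\in C}y_{ij}\le r_C$ for all colorings of $H$.
- Each port is *open* or *closed*, and at least one is open.

A coloring of $H$ is *tight* if $c(i)\le m_i$ for all $i$ and $y(C)=r_C$ for all cells. The graph $G$ of the system is $H$ with a cap on every open port. The family $\mathcal F$ of the system consists of the colorings of $G$ that are tight on $H$ and have $\kappa_{ij}=0$ for every cap. It does not depend on $v$, nor on $N$ as long as $N$ exceeds all levels.

The domain enters through the *balance equations*

$$a_i(v_{m_i}-v_j)=\sum_{C\ni(i,j)}\pi_C+\rho_{ij}\qquad\text{for all ports }(i,j).\tag{7}$$

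The unknowns are the $a_i$, the $\pi_C$, and the $\rho_{ij}$ at open ports. At closed ports $\rho_{ij}=0$. A solution determines a vector $\mu$ on $G$, equal to $a_i$ at each vertex $i$ of $H$ and to $\rho_{ij}b$ on the cap of $(i,j)$.

**Lemma 6** *If $\mu$ comes from a solution of (7), there is a constant $\beta$ such that every coloring of $G$ satisfies*

$$\mu x-\beta=\sum_{i\in H}a_i(x_i-v_{m_i})^+ +\sum_C\pi_C\big(r_C-y(C)\big)+\sum_{(i,j)\text{ open}}\rho_{ij}\kappa_{ij}.\tag{8}$$

*If all unknowns are positive, then $\mu x\ge\beta$ is valid and is tight exactly on $\mathcal F$.*

*Proof.* Into $\mu x$ substitute

$$x_i=v_{m_i}+(x_i-v_{m_i})^+-\sum_{j<m_i}(v_{m_i}-v_j)y_{ij},\qquad \sum_w b_wx_w=\kappa_{ij}+y_{ij}+\beta_j.\tag{9}$$

By (7), the terms in $y$ sum to $-\sum_C\pi_Cy(C)$. This gives (8), and the second claim follows from it. $\square$

### 5.2 Facet-Defining Inequalities

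Call a capped system *regular* if

- (R1) the variable $y_{ij}$ of each port takes both values on the tight colorings of $H$, and
- (R2) every linear function of the port variables that is constant on the tight colorings is a linear combination of the functions $y(C)$.

Neither condition involves the domain.

**Theorem 7** *Let $G$ and $\mathcal F$ come from a regular capped system.*

*(a) If the solutions of (7) form a line spanned by a positive vector, then $\mathcal F$ is a facet family for $v$.*

*(b) If $\mathcal F$ is a facet family for $v$, then (7) has a solution with $\rho_{ij}>0$ at every open port.*

*Proof.* We first show that every $\mu$ constant on $\mathcal F$ comes from a solution of (7). By Lemma 5, every tight coloring of $H$ extends to a member of $\mathcal F$, and the caps can be colored independently. For an open port $(i,j)$, condition (R1) supplies a tight coloring with $c(i)=j$. Varying the cap shows that $\mu$ equals $\rho_{ij}b$ there, for some $\rho_{ij}$. Put $a_i=\mu_i$ on $H$. By (9), the function

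$$\sum_{\text{ports }(i,j)}\big(a_i(v_{m_i}-v_j)-\rho_{ij}\big)y_{ij}$$

is constant on the tight colorings. Condition (R2) supplies numbers $\pi_C$ that satisfy (7).

Next, for each open port $(i,j)$, condition (R1) supplies a member of $\mathcal F$ with $c(i)\ne j$. Recolor its cap so that $\kappa_{ij}>0$. The new coloring lies outside $\mathcal F$, and $\mu x$ has changed by $\rho_{ij}\kappa_{ij}$.

In particular, $\mathcal F$ is nonempty and omits some coloring, so (a) follows from Lemma 6 and the facet test. For (b), let $\mu x\ge\beta$ define the facet. The change just described must be positive, so $\rho_{ij}>0$. $\square$

### 5.3 Rings and an Example

Two ports *conflict* if they belong to the same vertex, or have the same color and belong to adjacent vertices. A *ring* is a cyclic sequence of $2r+1\ge5$ distinct ports in which consecutive ports conflict. It is a cell with $r_C=r$.

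A *pattern* of the ring is a 0-1 assignment to its ports with $r$ ones, no two consecutive. A pattern has exactly one pair of consecutive zeros, its *gap*, and is determined by that pair. We use two elementary facts.

- (P1) Moving the gap two places exchanges the values of two consecutive ports and changes nothing else. Every consecutive pair is exchanged by some such move. Hence the $2r+1$ patterns are affinely independent.
- (P2) Moving the gap one place complements every port except the one shared by the two gaps.

For an example, let $H$ be the cycle $1,2,3,4$ with levels $2,3,3,2$. The cells are the ring

$$(1,1),\ (1,0),\ (2,0),\ (2,2),\ (3,2),\ (3,1),\ (4,1)$$

and the pair $\{(1,0),(2,0)\}$, which has $r_C=1$. The open ports are $(2,1)$, $(3,1)$, $(3,0)$ and $(4,0)$. Their caps are the pendant paths 2–5–6, 3–7–8, 3–9 and 4–10.

The tight colorings $c(1)c(2)c(3)c(4)$ are

$$1020,\quad 0212,\quad 2021,\quad 0121,\ 0321,\quad 0201,\ 0231,\quad 1010,\ 1012.$$

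They satisfy (R1). The last three pairs show that a linear function constant on them has coefficient zero at the three ports outside the ring. Six patterns of the ring occur, so by (P1) such functions form a space of dimension two. The two cells span it, which gives (R2).

Let $\pi$ and $\pi'$ be the multipliers of the ring and the pair. At the closed ports, (7) reads

$$\begin{aligned}\pi&=a_1(v_2-v_1)=a_2(v_3-v_2)=a_3(v_3-v_2)=a_4(v_2-v_1),\\ \pi+\pi'&=a_1(v_2-v_0)=a_2(v_3-v_0).\end{aligned}$$

There is a nonzero solution if and only if

$$(v_2-v_0)^2=(v_1-v_0)(v_3-v_0),\tag{10}$$

and every unknown is then a positive multiple of $\pi$. By Theorem 7, for any $N\ge4$, the family $\mathcal F$ is a facet family exactly when (10) holds. If the domain begins $0,1,2,4$, the facet is

$$2x_1+x_2+x_3+2x_4+3x_5+6x_6+x_7+2x_8+4x_9+4x_{10}\ \ge\ 12.$$

It contains 13 colorings. If the domain begins $0,1,2,3$, no hyperplane contains these 13 colorings.

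## 6 Networks

We now build regular systems whose balance equations evaluate polynomials. Fix $K\ge2$, give every vertex of $H$ level $K$, and write

$$\xi_j=v_K-v_j,\qquad j=0,\dots,K-1.$$

A *hub* is either a single vertex, with no cell, or an odd hole of length at least five, whose cell is the ring of its ports of color 0.

A *link* joins ports $(u,j)$ and $(w,k)$ of two different hubs. It is a 9-cycle $z_0z_1\cdots z_8$ in which $z_0=u$, $z_4=w$, and the other seven vertices are new. Its cell is the ring

$$(z_7,j),(z_8,j),(z_0,j),(z_1,j),(z_2,j),\ (z_2,k),(z_3,k),(z_4,k),(z_5,k),(z_6,k),(z_7,k).$$

The ring has eleven ports if $j\ne k$. If $j=k$, we delete the two repetitions and it has nine. We call $(u,j)$ and $(w,k)$ the *ends* of the link.

At each new vertex, the ring port of largest color is closed and all other ports are open. Because $\xi_0>\cdots>\xi_{K-1}>0$, the equations (7) at a new vertex determine its unknowns as positive multiples of the link's multiplier. They impose no other condition. A link therefore simply adds one common unknown to the equations at its two ends.

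A *network* consists of disjoint hubs and links between them, with no two links joining the same pair of hubs. Hub ports may be declared open or closed at will.

### 6.1 Regularity

**Lemma 8** *Every network satisfies (R1) and (R2).*

*Proof.* Consider a hole hub or a link. Its *own* vertices are all vertices of the hole, or the seven new vertices of the link. The *ring colors* of a vertex are the colors of its ports in this ring. These ports are consecutive, and they are flanked in the ring by one port of each neighbor on the cycle. Given a pattern, a vertex is *idle* if all its ring ports have value 0.

*Step 1: every pattern can be realized.* Fix a pattern. In the case of a link, also fix colors at most $K$ for $u$ and $w$ that agree with the pattern at the ends. Give each own vertex that is not idle the color of its port of value 1.

This creates no conflict. Adjacent vertices have just one ring color in common, and their ports of that color are consecutive in the ring. Also, a neighbor of $u$ that is not idle receives color $j$, and then $y_{uj}=0$. The same holds at $w$.

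Now color the idle own vertices one at a time, avoiding their ring colors and the colors of their neighbors. A neighbor whose flanking port has value 1 forbids nothing beyond the ring colors. Since there is only one gap, an idle vertex with two ring ports has both flanking ports equal to 1. An idle vertex with one ring port has at least one flanking port equal to 1. So at most two of the $K+1\ge3$ colors are forbidden, and the coloring can be completed.

*Step 2: an own vertex can be recolored.* For each own vertex there is a pattern in which it is idle and both flanking ports equal 1. In a coloring with this pattern, the vertex can take any color in $\{0,\dots,K\}$ other than its ring colors, with no other change on the cycle. In particular it can take color $K$, which sets all its port variables to 0.

Steps 1 and 2 show that a hole hub on its own satisfies (R1). A linear function constant on its tight colorings has coefficient zero off the ring, by Step 2, and equal coefficients on the ring, by (P1). So it satisfies (R2). A single vertex clearly satisfies both conditions.

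*Step 3: the hubs can be colored independently.* The ends of a link divide its ring into two arcs, one of even length and one of odd length, both at least 2. Values alternate along the arc that does not contain the gap. So the ends have equal values when the gap is in the odd arc, and different values when it is in the even arc. By (P2), all four pairs of end values occur.

By Step 1, any tight colorings of the hubs therefore extend to a tight coloring of the network. Moreover, each link may be given any pattern that agrees with its ends. Since the ends lie in different hubs, every pattern of a link occurs in some tight coloring. Together with Step 2, this proves (R1).

*Step 4: proof of (R2).* Let $\lambda y$ be constant on the tight colorings. By Step 2, $\lambda$ vanishes at those ports of new link vertices that lie outside the ring. By (P1), applied with the hubs and all other links fixed, $\lambda$ is constant on the interior of each arc of a link $L$. Subtract a multiple of the cell of $L$ so that $\lambda$ vanishes on the interior of the odd arc. Let $\alpha_L$ be the remaining value on the interior of the even arc.

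Let the even arc have length $2h$, and let $y_L,y'_L$ be the values of the ends. The number of ones in the interior of this arc is $h$ if both ends are 0, and $h-1$ otherwise. After the subtraction has been made for all links, we have on tight colorings

$$\lambda y=\text{constant}+\sum_{\text{hub ports }(i,j)}\lambda_{ij}y_{ij}+\sum_L\alpha_L(1-y_L)(1-y'_L).$$

Fix $L$. For each of its two hubs, choose two tight colorings that give the end of $L$ different values. Keep the other hubs fixed, and take the alternating sum of $\lambda y$ over the four combinations. Every term other than that of $L$ depends on at most one of the two hubs, and so cancels. Hence $\alpha_L=0$.

Thus $\lambda$ is supported on hub ports. By Step 3, its restriction to each hub is constant on the tight colorings of that hub. It is therefore a combination of the hub cells. $\square$

### 6.2 Arithmetic

A *device* is a network with two distinguished closed hub ports, its *input* and *output*, which are not ends of links. Add unknowns $t_{\rm in}$ and $t_{\rm out}$ to the right-hand side of (7) at these two ports. The device has *gain* $\gamma=\gamma(v)$ if, for every domain, the solutions form a line spanned by a positive vector, and $t_{\rm out}=\gamma\,t_{\rm in}$ on this line.

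Call a graph with two marked vertices *thin* if it is series-parallel after an edge is added between them. Nothing is added if they coincide. The marked vertices of a device are those of its input and output.

Gluing series-parallel graphs at a vertex or along an edge creates no $K_4$ minor. So a thin graph can be attached at the two ends of any edge of a series-parallel graph, and the result is series-parallel. It follows that thin graphs placed in series or in parallel are thin. A link, marked at its ends, is thin because it is a cycle.

**Lemma 9** *Let $A$ and $B$ be nonzero homogeneous polynomials of the same degree in $\xi_0,\dots,\xi_{K-1}$, with nonnegative integer coefficients. One can construct a thin device with gain $B/A$ whose input and output lie in different hubs.*

*Proof.* We use four constructions.

*Ratios.* Take a single vertex $i$, with input $(i,j)$, output $(i,k)$ for some $k\ne j$, and all other ports open. Then $t_{\rm in}=a_i\xi_j$ and $t_{\rm out}=a_i\xi_k$, so the gain is $\xi_k/\xi_j$.

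*Reciprocals.* Exchanging input and output replaces $\gamma$ by $1/\gamma$.

*Products.* Link the output of one device to the input of a disjoint device. The multiplier of the link serves as $t_{\rm out}$ for the first and as $t_{\rm in}$ for the second, so the gains multiply. The new input and output lie in different hubs. In particular we obtain gain $1=(\xi_1/\xi_0)(\xi_0/\xi_1)$.

*Adding one.* Given a device of gain $\gamma$, form a product $D$ of gain $\gamma\xi_0/\xi_1$. Take a new hole hub with vertices $1,\dots,5$ in order, and with multiplier $\pi$. Close its five ports of color 0 and the ports $(1,1),(2,1),(3,1)$, and leave the rest open. Link $(2,1)$ to the input of $D$, and link the output of $D$ to $(3,0)$. These two links go to different hubs of $D$. The new input is $(1,1)$ and the new output is $(3,1)$.

With $t=t_{\rm in}$, the equations give

$$a_1=a_2=a_4=a_5=t/\xi_1,\qquad \pi=t\xi_0/\xi_1.$$

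The first link has multiplier $a_2\xi_1=t$, so the second has multiplier $\gamma\pi$. Hence $a_3\xi_0=(1+\gamma)\pi$ and

$$t_{\rm out}=a_3\xi_1=(1+\gamma)t.$$

Every unknown is a positive multiple of $t$, and the gain is $1+\gamma$. The device is thin, because the pentagon with chord 13 is series-parallel and we have attached a thin graph along its edge 23.

Sums are now available, since $\gamma+\gamma'=\gamma(1+\gamma'/\gamma)$. If $A$ and $B$ have degree $d$, then $A/\xi_0^d$ and $B/\xi_0^d$ are sums of products of the gains $1$ and $\xi_k/\xi_0$. A final reciprocal and product give $B/A$. $\square$

## 7 Dependence on the Domain

### 7.1 Universality

**Theorem 10** *Let $K\ge2$, and let $f_1,\dots,f_p,g_1,\dots,g_q$ be difference forms in $v_0,\dots,v_K$. One can construct a triangle-free series-parallel graph $G$ with $n>K$ vertices, and a family $\mathcal F$ of its colorings with colors $0,\dots,K$, such that $R(G,\mathcal F)$ equals the set (2) for every $N>K$. This includes the case $N=n$.*

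*Proof.* List the forms as $h_1,\dots,h_{p+q}$. Each is a homogeneous integer polynomial in $\xi_0,\dots,\xi_{K-1}$. Separate its positive and negative terms, and add the same power of $\xi_0$ to both parts. This gives $h_s=A_s-B_s$ with $A_s$ and $B_s$ as in Lemma 9. Let $D_s$ be disjoint devices of gain $B_s/A_s$ supplied by that lemma.

Take a new hole hub with vertices $1,\dots,2M+1$ in order, where $M=\max\{2,p+q\}$. For each $s\le p+q$, link $(2s-1,1)$ to the input of $D_s$, and link the output of $D_s$ to $(2s,1)$. On the new hub, close

- all ports of color 0,
- the port $(2s-1,1)$ for each $s\le p+q$, and
- the port $(2s,1)$ whenever $h_s$ is one of the $f$'s.

Its other ports are open. By Lemma 8 we have a regular capped system. Let $G$ and $\mathcal F$ be its graph and family.

The graph arises from a cycle by attaching thin graphs along edges and adding pendant trees, so it is series-parallel. It has no triangle, because hubs have none and each link joins two hubs by paths of lengths four and five. The cap on $(2M+1,K-1)$ has $2^{K-1}\ge K$ vertices, so $n>K$.

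We solve (7). Let $\pi$ be the multiplier of the new hub, and put $t=\pi\xi_1/\xi_0$. The ports of color 0 give $a_i\xi_1=t$ at every vertex of this hub. So the link entering $D_s$ has multiplier $t$, and the link leaving it has multiplier $tB_s/A_s$. Apart from the $\rho_{2s,1}$ with $s\le p+q$, every unknown is thereby determined as a positive multiple of $t$. The only remaining equations are

$$\rho_{2s,1}=t\Big(1-\frac{B_s}{A_s}\Big)=t\,\frac{h_s(v)}{A_s(v)},\qquad s=1,\dots,p+q,\tag{11}$$

where the left side is zero when $h_s$ is one of the $f$'s.

If $v$ lies in the set (2), the solutions form a line, and $t=1$ gives a positive solution. By Theorem 7(a), $\mathcal F$ is a facet family.

Conversely, suppose $\mathcal F$ is a facet family. By Theorem 7(b), some solution has $\rho_{ij}>0$ at all open ports. The port $(2M+1,1)$ is open and has $\rho_{2M+1,1}=t$, so $t>0$. Since $A_s(v)>0$, equations (11) show that every $f$ vanishes at $v$ and every $g$ is positive there. $\square$

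No other kind of dependence can occur, in any graph.

**Theorem 11** *Let $N\ge3$. A subset of $\mathcal D_N$ has the form $R(G,\mathcal F)$ if and only if it is primary. In that case $G$ can be taken to be triangle-free and series-parallel.*

*Proof.* Theorem 10 with $K=N-1$ realizes every primary set. For the converse, fix $G$ and $\mathcal F$. If $\mathcal F$ is empty or contains all colorings, then $R(G,\mathcal F)$ is empty, and is defined by $-1>0$. Otherwise fix colorings $c_0\in\mathcal F$ and $c_1\notin\mathcal F$.

A vector $\mu$ is constant on all colorings if and only if, in every coloring, all $N$ color classes have the same total $\mu$-weight. Necessity follows by exchanging two colors. Sufficiency holds because each class then has weight $\frac1N\sum_i\mu_i$. This condition does not involve $v$, so the linear space parallel to $P(G,v)$ is the same for all domains.

Let $d$ be the dimension of this space, and choose $d$ coordinates onto which it projects bijectively. Let $w(c)\in\mathbb R^d$ be the projection of $x(c)-x(c_0)$. Its entries are differences of domain values. Then $\mathcal F$ is a facet family exactly when the vectors $w(c)$ for $c\in\mathcal F$ span a hyperplane, and all other $w(c)$ lie strictly on one side of it.

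The span has dimension at most $d-1$ exactly when all $d\times d$ determinants formed from these vectors vanish. These determinants are difference forms. For $c\notin\mathcal F$, define the difference form

$$g_c=\sum_W\det\big(W,w(c)\big)\,\det\big(W,w(c_1)\big),$$

where $W$ ranges over the $(d-1)$-tuples of vectors $w(c')$ with $c'\in\mathcal F$.

If the span has dimension less than $d-1$, every $g_c$ is zero. If it is a hyperplane with normal $\nu$, then $g_c$ is a positive multiple of $(\nu w(c))(\nu w(c_1))$. So $R(G,\mathcal F)$ is defined by the vanishing of the determinants and the inequalities $g_c>0$ for $c\notin\mathcal F$. $\square$

### 7.2 Consequences

A single facet can determine the spacing of the color values.

**Corollary 12** *Let $u_0<\cdots<u_K$ be real algebraic numbers, where $K\ge2$. Some series-parallel graph has a family that, for any $N>K$, is a facet family exactly when $(v_0,\dots,v_K)$ is the image of $(u_0,\dots,u_K)$ under an increasing affine map.*

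*Proof.* Each ratio $(u_j-u_0)/(u_1-u_0)$ is the only root of an integer polynomial in some open interval with rational endpoints. Impose the same conditions on $(v_j-v_0)/(v_1-v_0)$, clear denominators, and apply Theorem 10. $\square$

Taking $u_j=j$ gives a facet for the standard domain that disappears whenever $v_0,\dots,v_K$ are not equally spaced. Taking $u=(0,1,\sqrt2)$ gives a facet that exists for no rational domain.

Affine changes of domain, which account for the two-valued case, turn out to be the only harmless ones.

**Corollary 13** *Two domains in $\mathcal D_N$ give the same facet families on every series-parallel graph if and only if one is the image of the other under an increasing affine map.*

*Proof.* Such a map carries one polytope to the other and respects colorings. If there is no such map, some ratio $(v_j-v_0)/(v_1-v_0)$ differs between the two domains. A rational number strictly between the two ratios gives a linear difference form that is positive on one domain and negative on the other. Apply Theorem 10. $\square$

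Even for one graph, a description of the facets for all integer domains can require exponentially many cases.

**Corollary 14** *For each $s\ge1$ there is a series-parallel graph with $n=O(s)$ vertices for which, with $N=n$, some $2^s$ integer domains give pairwise different collections of facet families. These domains differ only in $v_0$.*

*Proof.* Let $K=2$. For $\epsilon\in\{2,4\}^s$, put $\gamma_0=1$ and $\gamma_k=1+\epsilon_k\gamma_{k-1}$ for $k=1,\dots,s$. Each $\gamma_k$ is odd, so $\gamma_k$ determines both $\epsilon_k$ and $\gamma_{k-1}$. The $2^s$ integers $\gamma(\epsilon)=\gamma_s\ge3$ are therefore distinct.

Build a device for $\gamma_k$ from one for $\gamma_{k-1}$ by taking its product with a fixed device of gain $\epsilon_k$ and then adding one. Each stage adds a bounded number of vertices. Multiply the last device by $\xi_1/\xi_0$, and use it in the proof of Theorem 10 for the single equation $\xi_0-\gamma(\epsilon)\xi_1=0$. We obtain a graph $G_\epsilon$ and a family that is a facet family exactly when

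$$v_2-v_0=\gamma(\epsilon)(v_2-v_1).\tag{12}$$

The graphs $G_\epsilon$ agree except in $s$ thin pieces. The $k$th piece consists of the device of gain $\epsilon_k$, the two links that attach it, and their caps. Form $G$ by placing both versions of each piece in parallel. Then $G$ is series-parallel, has $O(s)$ vertices, and contains every $G_\epsilon$ as an induced subgraph.

No vertex of $G$ is adjacent to all the others, so Lemma 1 applies with $N=n$. For each $\epsilon$, it gives a family of colorings of $G$ that is a facet family exactly when (12) holds. The domains $(2-\gamma(\epsilon),1,2,\dots,n-1)$ therefore have the required property. $\square$

Finally, consider the *integer domain problem*. We are given a series-parallel graph on $n$ vertices and a list $\mathcal F$ of its colorings. We ask whether $\mathcal F$ is a facet family for some integer domain with $N=n$.

**Corollary 15** *The problem of deciding whether a polynomial with integer coefficients has a rational zero is computably reducible to the integer domain problem.*

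*Proof.* Let $F$ have $s\ge1$ variables and degree $d$. Put $K=2s+1$ and $\delta_j=v_j-v_{j-1}$, and consider the difference form

$$f=\delta_1^{\,d}\,F\Big(\frac{\delta_2-\delta_3}{\delta_1},\dots,\frac{\delta_{2s}-\delta_{2s+1}}{\delta_1}\Big).$$

As the $\delta_j$ range over the positive integers, the argument of $F$ ranges over all of $\mathbb Q^s$. So $F$ has a rational zero if and only if $f$ vanishes on some integer domain. Apply Theorem 10 to the equation $f=0$. Both the graph and the finite list $\mathcal F$ can be computed from $F$. $\square$

A recent preprint [13] proves that no algorithm decides whether an integer polynomial has a rational zero. The same conclusion follows from the Diophantine definition of $\mathbb Z$ in $\mathbb Q$ in the preprint [4]. Given that result, Corollary 15 shows that the integer domain problem is undecidable. Nothing else in this paper relies on these preprints.

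## 8 Conclusion

We have characterized the sets of domains on which a finite-domain coloring facet can exist. With three or more colors they are exactly the primary sets, and series-parallel graphs realize all of them. Formulas that give a facet for every domain, like those of Bergman and Hooker, can be extended to a complete description for forests. Facets that persist for all domains cannot give a complete description for every graph with one cycle.

Our universal graphs contain odd holes, and we do not know whether bipartite graphs would suffice. It also remains open whether the facets of paths of cliques, cycles of cliques, and intersecting systems can depend on the domain.
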